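\documentclass[english]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\DeclareMathOperator*{\argmax}{arg\,max}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Hk}{\mathcal{H}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ss}{\mathcal{S}}
\newcommand{\Ws}{\mathcal{W}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\vol}{\mathrm{vol}}
\newcommand{\Rb}{\bar{R}}

\begin{document}

\title{Kernel Contextual Bandits Robust to Attacks of Unknown Budget}
\author{Claude}
\date{Autonomous unpublished manuscript}
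\maketitle

\begin{abstract}
We study contextual bandits in which an adversary who sees the learner's actions may corrupt both rewards and contexts, subject to a total budget $C$ that the learner does not know. In general, no algorithm tolerates every sublinear budget. For linear rewards, however, Bogunovic, Losalka, Krause and Scarlett showed that slightly perturbed contexts make the greedy algorithm robust. We determine how far this extends to rewards in a reproducing kernel Hilbert space. For every isotropic kernel with a non-increasing spectral density $S$, some algorithm tolerates all budgets $C=o(T)$ if and only if $\int_1^\infty y^{-2}\log^+(1/S(y))\,dy=\infty$, and in that case the plain greedy algorithm does. Under a doubling condition on the spectral moments, we also bound the price of an attack from above and below by an explicit effective degree of the kernel. Among algorithms with $\tilde O(\sqrt T)$ uncorrupted regret, the best regret at $C=T^\gamma$ with $\gamma\in(\frac12,1)$ is $C^{1+o(1)}$ for the squared exponential kernel, and $T(C/T)^{\Theta(1/\log(1/\sigma))}$ for the rational quadratic kernel at perturbation level $\sigma$. For every Mat\'ern kernel, any algorithm can be driven to linear regret with a budget of $24$ times its uncorrupted regret.
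\end{abstract}

\section{Introduction}

A bandit algorithm with low regret rarely pulls the arms that it believes to be bad. An attacker who sees each action can exploit this: by corrupting only those few pulls, it can hide the best arm indefinitely. Bogunovic {\em et al.}~\cite{BLKS21} turned this observation into a lower bound, under which a budget proportional to an algorithm's own uncorrupted regret forces linear regret. Defenses against such an attacker therefore generally need an upper bound on the budget, and they give no protection once it is exceeded.

The same paper identified a way around this barrier. When rewards are linear and the contexts undergo small random perturbations, the greedy algorithm has regret $\tilde O(\sqrt T+C)$ for every budget $C$ at once. The reason is that a linear function is determined by its values near a single point. To misrepresent an arm that is not being played, the attacker must also misrepresent the arms that are being played, and so it pays in every round.

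This leaves open whether the effect is special to linear models. We answer this question for the standard nonlinear model, in which the reward function lies in a reproducing kernel Hilbert space (RKHS). The deciding property is neither finite dimension nor small information gain. It is {\em quasi-analyticity}, which can be read off from one integral of the kernel's spectral density. We then quantify the effect, with upper and lower bounds on the budget needed to cause any given amount of regret.

\subsection{Problem Setting}\label{sec:setting}

\textbf{Rewards.} Let $\X$ be the closed unit ball of $\RR^d$. Throughout, we consider kernels of the form
\begin{equation}\label{eq:kernel}
\kappa(x-x')=\int_{\RR^d}e^{i\langle\omega,x-x'\rangle}S(\|\omega\|)\,d\omega,\qquad \kappa(0)=1,\qquad S\ge 0\ \text{non-increasing}.
\end{equation}
This covers all scale mixtures of Gaussian kernels, including the squared exponential (SE) kernel $e^{-\|x\|^2/(2l^2)}$, the rational quadratic (RQ) kernel $(1+\|x\|^2/l^2)^{-\nu}$, and the Mat\'ern kernels. The RKHS $\Hk$ consists of the real functions $g(x)=\int\hat g(\omega)e^{i\langle\omega,x\rangle}d\omega$ with $\|g\|_\kappa^2=\int|\hat g|^2/S<\infty$. The unknown reward function $f$ belongs to the unit ball $\F$ of $\Hk$, so that $|f|\le1$. We write $\|g\|_\X=\max_{x\in\X}|g(x)|$. By weak compactness and equicontinuity, $\F$ is compact with respect to $\|\cdot\|_\X$.

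\textbf{Contexts.} For $\sigma\in(0,1]$, we call a distribution on $\X$ {\em $\sigma$-smooth} if it has a density that is bounded above by a Lipschitz function $q:\RR^d\to[0,\infty)$ vanishing at infinity, with $\int\|\nabla q\|\le1/\sigma$. The main examples are perturbed contexts $\mu+\xi\in\X$ with an arbitrary center $\mu$, as in \cite{KMRWW18,BLKS21}:
\begin{itemize}[leftmargin=5ex,itemsep=0ex,topsep=0.5ex]
\item If $\xi$ is uniform on a ball of radius $r \le 1$, we can take $\sigma=r/(2d)$, by letting $q$ decrease linearly between the radii $r$ and $r(1+1/d)$.
\item If $\xi$ is $\mathcal N(0,s^2I)$ conditioned on an event of probability at least $\frac12$, we can take $\sigma=s/(2\sqrt d)$, by letting $q$ be twice the Gaussian density.
\end{itemize}

\textbf{Protocol.} There are $k$ arms and $T\ge2$ rounds. Round $t$ proceeds as follows:
\begin{itemize}[leftmargin=5ex,itemsep=0ex,topsep=0.5ex]
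\item Based on the past, the adversary selects a distribution on $\X^k$ with $\sigma$-smooth marginals, from which the contexts $a_{1,t},\dots,a_{k,t}$ are drawn.
\item The adversary sees these contexts and displays $\tilde a_{1,t},\dots,\tilde a_{k,t}\in\X$ in their place. It pays the kernel distance $c'_t=\max_i\sup_{u\in\F}|u(a_{i,t})-u(\tilde a_{i,t})|$.
\item The learner sees the displayed contexts and pulls an arm $I_t$. We write $A_t=\tilde a_{I_t,t}$.
\item The learner observes
\[
Y_t=f(a_{I_t,t})+\epsilon_t+c_t .
\]
Here $\epsilon_t$ is zero-mean and $1$-sub-Gaussian given everything that precedes it, and the adversary chooses $c_t$ knowing $f$, $I_t$ and $\epsilon_t$.
\end{itemize}
The attack satisfies $\sum_{t}(|c_t|+c'_t)\le C$, and the learner is never told $C$. The regret is
\[
R_T=\sum_{t=1}^T\Big(\max_i f(a_{i,t})-f(a_{I_t,t})\Big).
\]
We write $\delta\in(0,1)$ for the failure probability. The notation $\tilde O(\cdot)$ hides powers of $\log(T/\delta)$, with constants and exponents that may depend on $\kappa$ and $d$.

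\subsection{Related Work}\label{sec:related}

\textbf{Corrupted bandits.} Budgeted corruptions were introduced by Lykouris {\em et al.}~\cite{LMP18}. When the adversary must commit before seeing the action, an unknown budget can be handled in considerable generality \cite{WDZ22}; see \cite{LTWW24} for a comparison of the two adversaries. For the adversary considered here, He {\em et al.}~\cite{HZZG22} obtain near-optimal regret for linear rewards as long as $C$ is below a threshold given to the algorithm, and Ye {\em et al.}~\cite{YXGZ23} extend their method to nonlinear classes. The lower bounds of \cite{BLKS21,HZZG22} explain the need for the threshold, and recent works on generalized linear and smooth rewards continue to assume a known budget \cite{KLY26,ZW26}. Corrupted kernel bandits are studied in \cite{BKS20,CS21,BLKS22}, where the additive bound of \cite{BLKS22} also requires a known budget. For linear rewards, Ding {\em et al.}~\cite{DHS22} consider attacks on contexts, and Wang {\em et al.}~\cite{WXW22} characterize when a target in a fixed arm set can be promoted cheaply. We are not aware of an earlier guarantee that covers all sublinear budgets of an action-observing adversary for an infinite-dimensional reward class.

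\textbf{Greedy algorithms.} Context diversity is known to remove the need for exploration with linear rewards \cite{BBK21,KMRWW18,SWB20}. Slivkins {\em et al.}~\cite{SXZ25} characterize the success of the greedy algorithm for finite reward classes, and show that it fails for Lipschitz rewards. They suggest informally that a parametric model is needed. Theorem~\ref{thm:iff} shows that when the arms share a reward function, some infinite-dimensional classes succeed as well.

\textbf{Quasi-analytic functions.} The link between logarithmic integrals and uniqueness is classical \cite{Koosis}. The uniqueness theorem that we use is essentially due to Beurling \cite{Beurling}, and the opposing construction of compactly supported functions goes back to Ingham \cite{Ingham}. Quantitative versions are due to Bang \cite{Bang}, Nazarov, Sodin and Volberg \cite{NSV}, and Borichev, Nazarov and Sodin \cite{BNS}. Our effective degree is modeled on the Bang degree of \cite{NSV} (see Remark~\ref{rem:bang}), and we include proofs of the versions that we need. In Bayesian optimization, a related difference between the SE and Mat\'ern kernels appears as the no-empty-ball property \cite{VB10}.

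\subsection{Contributions}

We establish the following results:
\begin{itemize}[leftmargin=5ex,itemsep=0ex,topsep=0.5ex]
\item We characterize the kernels \eqref{eq:kernel} for which robustness to an unknown budget is possible under smooth contexts (Theorem~\ref{thm:iff}). Whenever any algorithm is robust, the greedy algorithm is. The same criterion decides whether the greedy algorithm has sublinear regret in the absence of attacks.
\item We bound the regret of the greedy algorithm, and of a broad family containing optimistic algorithms, in terms of an effective degree of the kernel (Theorem~\ref{thm:upper}). The bound allows simultaneous attacks on rewards and contexts, a setting proposed as future work in \cite{BLKS21}.
\item For regular kernels, we prove an algorithm-independent lower bound in terms of the same quantity (Theorem~\ref{thm:lower}). We also give a single algorithm that has regret $\tilde O(\sqrt T)$ for all $C\le\sqrt T$ and satisfies the upper bound for all larger budgets (Theorem~\ref{thm:guarded}). For analytic kernels, the bounds agree up to a constant factor in the exponent (Corollary~\ref{cor:rates}).
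\end{itemize}

\section{Algorithms and Regret Bounds}\label{sec:alg}

\textbf{Greedy and near-greedy rules.} Let $\Ls_t(u)=\sum_{s<t}(u(A_s)-Y_s)^2$. The {\em greedy algorithm} lets $f_t$ be the minimizer of $\Ls_t$ over $\F$ having the smallest norm, and pulls
\begin{equation}\label{eq:greedy}
I_t\in\argmax_i f_t(\tilde a_{i,t}).
\end{equation}
It uses neither $C$ nor $\sigma$. Our analysis also applies to approximate minimizers. For $\beta,\bar C\ge0$, define
\begin{equation}\label{eq:safe}
\Ss_t=\big\{u\in\F:\ \Ls_t(u)\le\Ls_t(u')+\beta+2\bar C\|u-u'\|_\X\ \text{ for all }u'\in\F\big\}.
\end{equation}
An algorithm is {\em $(\beta,\bar C)$-greedy} if in each round \eqref{eq:greedy} holds for some $f_t\in\Ss_t$, which may depend on the current contexts. The greedy algorithm is $(0,0)$-greedy, and optimism over a sublevel set of the squared loss is $(\beta,0)$-greedy.

\textbf{Complexity measures.} Let $\mathcal N(\eta)$ be the smallest size of an $\eta$-net of $\F$ in $\|\cdot\|_\X$. The statistical complexity of the problem is measured in the usual way by
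\[
\Gamma_T=\min_{j\in\{1,\dots,T\}}\big\{\log\mathcal N(j/T)+j\big\}+\log\tfrac{4T}{\delta}.
\]
Robustness is governed by the logarithmic integral and the spectral moments,
\[
\I(\kappa)=\int_1^\infty\frac{\log^+(1/S(y))}{y^2}\,dy,\qquad
\Omega_n=\Big(\int|\omega_1|^{2n}S(\|\omega\|)\,d\omega\Big)^{1/(2n)}\in(0,\infty].
\]
The sequence $\Omega_n$ is non-decreasing. By the Cauchy--Schwarz inequality, the derivatives of $g\in\Hk$ in any unit direction $v$ satisfy
\begin{equation}\label{eq:deriv}
|\partial_v^ng(x)|\le\|g\|_\kappa\,\Omega_n^n\qquad\text{for all }x\in\RR^d
\end{equation}
whenever $\Omega_n<\infty$. We call $\kappa$ {\em regular} if there is a constant $K_1$ with $\Omega_{2n}\le K_1\Omega_n<\infty$ for all $n$. The SE kernel has $\Omega_n^{2n}=(2n-1)!!\,l^{-2n}$, so $\Omega_n=\Theta(\sqrt n)$. The RQ kernel has $\Omega_n^{2n}=(2n)!\binom{\nu+n-1}{n}l^{-2n}$, so $\Omega_n=\Theta(n)$. Both are regular, with $\I(\kappa)=\infty$. Mat\'ern kernels have polynomially decaying $S$, and hence $\I(\kappa)<\infty$.

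For an accuracy $\rho\in(0,1]$ and a level $\alpha>0$, set $L=\lceil\log(2/\rho)\rceil$ and define the {\em effective degree}
\begin{equation}\label{eq:degree}
N_\alpha(\rho)=\min\Big\{N\ge1:\ \sum_{j=L+1}^{L+N}\psi_j\ge\alpha\Big\},\qquad \psi_j=\frac1j\log\Big(1+\frac{j}{\Omega_j}\Big),
\end{equation}
with $\min\emptyset=\infty$. The sequence $\psi_j$ is non-increasing. Informally, a function in $\F$ that has size $\rho$ somewhere cannot be flatter, anywhere in $\X$, than a polynomial of degree about $N_\alpha(\rho)$. For each fixed $\alpha$, we show in Appendix~\ref{app:rates} that
\[
N_\alpha(\rho)=\Theta\Big(\frac{L}{\log L}\Big)\ \text{ for the SE kernel},\qquad N_\alpha(\rho)=\Theta(L)\ \text{ for the RQ kernel}.
\]

\begin{remark}\label{rem:bang}
The Bang degree of \cite{NSV} is defined through a similar sum, whose terms play the role of $1/\Omega_j$, and it is never much smaller than $L$. When $N_\alpha(\rho)>L$, our one-dimensional upper estimate is of the same kind as \cite[Thm.~B]{NSV}. The logarithm in \eqref{eq:degree} also captures the regime $N_\alpha(\rho)=o(L)$, which is responsible for the nearly linear dependence on $C$ under the SE kernel.
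\end{remark}

\subsection{Upper Bounds on Regret}\label{sec:upper}

Our first bound needs no regularity of the kernel. Its proof is in Appendix~\ref{app:upper}.

\begin{theorem}\label{thm:upper}
Let $\rho\in(0,1]$ be such that $N=N_{10^6}(\rho)$ is finite, and set $\Lambda=(4\cdot10^4\,k/\sigma)^{2N}$. For any budget $C$, every $(\beta,\bar C)$-greedy algorithm satisfies, with probability at least $1-\delta$,
\begin{equation}\label{eq:upper}
R_T\le4\rho T+O\Big(\Lambda\sqrt{T(\Gamma_T+\beta)}+\Lambda^2C'\log\big(e+\tfrac{T}{C'}\big)\Big),\qquad C'=C+\bar C.
\end{equation}
The implied constant is absolute, and the last term is zero when $C'=0$.
\end{theorem}

The parameter $\rho$ appears only in the analysis. For the SE kernel with fixed $d$, $k$, $\sigma$ and $\delta$, we have $\Gamma_T=\tilde O(1)$ by Lemma~\ref{lem:features}. Choosing $\rho=1/T$ then shows that the greedy algorithm has regret $(\sqrt T+C)\,T^{o(1)}$ for every $C$.

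\begin{remark}\label{rem:other}
The proof uses only that $\F$ is compact, is bounded by one, and satisfies $|\partial_v^nu|\le\Omega_n^n$ for a non-decreasing sequence $\Omega_n$. For example, Cauchy's estimates give $\Omega_n=2Wn$ for the closed convex hull of the units $\pm\tanh(\langle w,x\rangle+b)$ with $\|w\|\le W$. This class contains two-layer networks of every width. For linear rewards, \eqref{eq:upper} holds for every $\rho$ with $\Lambda=16k/\sigma$ (see Appendix~\ref{app:thm1}). In particular, optimism over least-squares sublevel sets is robust under smooth contexts, in line with the behavior of LinUCB observed experimentally in \cite{BLKS21}.
\end{remark}

For small budgets, deliberate exploration can improve on \eqref{eq:upper}. Algorithm~\ref{alg:guarded} obtains both guarantees. It runs the uncertainty-weighted optimistic method of He {\em et al.}~\cite{HZZG22}, but only among functions in $\Ss_t$. It uses an orthonormal family $\varphi=(\varphi_1,\dots,\varphi_D)$ in $\Hk$ with $D=\tilde O(1)$, constructed for regular kernels in Lemma~\ref{lem:features}. We write $\theta_u=(\langle u,\varphi_j\rangle_\kappa)_{j\le D}$ and $\|x\|_M=\sqrt{x^\top Mx}$.

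\begin{algorithm}[t]
\caption{Guarded Optimism}\label{alg:guarded}
\begin{algorithmic}[1]
\Require Features $\varphi$, threshold $\bar C\ge\sqrt T$, confidence $\delta$, horizon $T$
\State Set $\beta=13\Gamma_T$, $b=3+\sqrt{2\log(4/\delta)+D\log(1+T)}$, and $\Sigma_1=I$.
\For{$t=1,\dots,T$}
\State Set $\hat\theta_t=\Sigma_t^{-1}\sum_{s<t}w_s\varphi(A_s)Y_s$ and $\Ws_t=\{u\in\F:\|\theta_u-\hat\theta_t\|_{\Sigma_t}\le b\}$.
\State Let $f_t$ maximize $\max_iu(\tilde a_{i,t})$ over $u\in\Ss_t\cap\Ws_t$. If this set is empty, let $f_t$ minimize $\Ls_t$ over $\F$.
\State Pull $I_t\in\argmax_if_t(\tilde a_{i,t})$ and observe $Y_t$.
\State Set $w_t=\min\{1,\,1/(\bar C\|\varphi(A_t)\|_{\Sigma_t^{-1}})\}$ and $\Sigma_{t+1}=\Sigma_t+w_t\varphi(A_t)\varphi(A_t)^\top$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:guarded}
Let $\kappa$ be regular. If $C\le\bar C$, then Algorithm~\ref{alg:guarded} satisfies $R_T=\tilde O(\bar C)$ with probability at least $1-\delta$. For every $C$, it satisfies Theorem~\ref{thm:upper} with $\Gamma_T+\beta=\tilde O(1)$.
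\end{theorem}

\subsection{Algorithm-Independent Lower Bounds on Regret}\label{sec:lower}

We say that an algorithm has {\em uncorrupted regret $\Rb$} if, on every instance with $C=0$, it satisfies $R_T\le\Rb$ with probability at least $1-\delta$. The following two results are proved in Appendix~\ref{app:lower}. The first shows that the barrier of \cite[Thm.~4]{BLKS21} survives smoothing when the logarithmic integral is finite.

\begin{theorem}\label{thm:cliff}
Suppose that $\I(\kappa)<\infty$. There is $\rho_0>0$, depending only on $\kappa$ and $d$, such that the following holds for all $k\ge2$ and $\sigma\le\frac1{200d}$. For any algorithm with uncorrupted regret $\Rb$, there is an instance with $C=24\Rb$ on which $R_T\ge\rho_0T-\Rb$ with probability at least $1-\delta$.
\end{theorem}

This applies to every Mat\'ern kernel. It also applies to $S(y)\propto e^{-\sqrt y}$, which is regular with $\Omega_n=\Theta(n^2)$. For this kernel, the reward functions are infinitely differentiable and uncorrupted regret $\tilde O(\sqrt T)$ is attainable. Thus, a class can be easy to learn and still impossible to defend.

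When the integral diverges, the effective degree in Theorem~\ref{thm:upper} cannot be avoided.

\begin{theorem}\label{thm:lower}
Suppose that $\kappa$ is regular and $\I(\kappa)=\infty$. Then $N_\alpha(\rho)$ is always finite. Moreover, there are $\alpha_0,\rho_0,c>0$, depending only on $\kappa$ and $d$, such that the following holds for all $k\ge2$, $\sigma\le\frac1{200d}$ and $\rho\le\rho_0$. For any algorithm with uncorrupted regret $\Rb$, there is an instance with
\begin{equation}\label{eq:lower}
C=24\Rb+\rho T\,\sigma^{cN_{\alpha_0}(\rho)}
\end{equation}
on which $R_T\ge\rho T-\Rb$ with probability at least $1-\delta$.
\end{theorem}

\textbf{Discussion.} Together, Theorems~\ref{thm:upper} and~\ref{thm:lower} describe the price of causing regret $\rho T$. The attacker first pays an amount comparable to the algorithm's uncorrupted regret, in order to neutralize deliberate exploration. It then pays roughly $\rho\,\sigma^{N}$ in every round, where $N$ is the effective degree.

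The instances in both lower bounds use i.i.d.~contexts, whose law may be known to the learner, and they attack only the rewards. The proofs work for every noise law and every perturbation law supported in a ball of radius $2d\sigma$. They do use this bounded support, and we make no such claim for context densities that are bounded below on all of $\X$.

\subsection{Summary of Upper vs.~Lower Bounds}\label{sec:summary}

We now compare the bounds for algorithms with uncorrupted regret $\tilde O(\sqrt T)$. For regular kernels, Theorem~\ref{thm:guarded} with $\bar C=\sqrt T$ retains this rate for all $C\le\sqrt T$. The following corollary, proved in Appendix~\ref{app:rates}, treats larger budgets. Recall that the characteristic function $\kappa$ is real-analytic exactly when $\Omega_n=O(n)$, and entire exactly when $\Omega_n=o(n)$.

\begin{corollary}\label{cor:rates}
Fix a regular kernel, $\delta<\frac12$, $\sigma\le\frac1{200d}$, $2\le k\le\frac1\sigma$ and $\gamma\in(\frac12,1)$. Let $C=T^\gamma$ with $T\to\infty$. Consider the regret that can be guaranteed, with probability $1-\delta$ at budget $C$, by an algorithm with uncorrupted regret $\tilde O(\sqrt T)$.
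\begin{enumerate}[label=(\roman*),leftmargin=6ex,itemsep=0ex,topsep=0.5ex]
\item Regret $C^{1+o(1)}$ is attainable if and only if $\kappa$ is entire.
\item Regret $O(T^{\gamma'})$ for some $\gamma'<1$ is attainable if and only if $\kappa$ is real-analytic.
\item For the SE kernel, the best attainable regret is
$\displaystyle C\cdot\Big(\frac1\sigma\Big)^{\Theta\left(\frac{\log(T/C)}{\log\log(T/C)}\right)}$.
\item For the RQ kernel, the best attainable regret is
$\displaystyle T\cdot\Big(\frac CT\Big)^{\Theta\left(\frac1{\log(1/\sigma)}\right)}$.
\end{enumerate}
The constants in $\Theta(\cdot)$ depend only on $\kappa$ and $d$. All upper bounds are attained by Algorithm~\ref{alg:guarded} with $\bar C=\sqrt T$, which depends on neither $\gamma$ nor $\sigma$.
\end{corollary}

\section{Kernels That Admit Robust Algorithms}\label{sec:iff}

We now drop the regularity assumption and ask only for sublinear regret. Given $k$ and $\sigma$, call an algorithm {\em robust} if, for every sequence of budgets $C=o(T)$, it satisfies $\EE[R_T]=o(T)$ uniformly over all instances with that budget. The algorithm may know $T$, $k$, $\sigma$ and $\kappa$. The following characterization is proved in Appendix~\ref{app:iff}.

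\begin{theorem}\label{thm:iff}
For every kernel of the form \eqref{eq:kernel}, the following are equivalent:
\begin{enumerate}[label=(\alph*),leftmargin=6ex,itemsep=0ex,topsep=0.5ex]
\item The logarithmic integral $\I(\kappa)$ is infinite.
\item For all $k$ and $\sigma$, the greedy algorithm is robust.
\item For all $k$ and $\sigma$, some algorithm is robust.
\item For all $k$ and $\sigma$, the greedy algorithm has $\EE[R_T]=o(T)$ uniformly over instances with $C=0$.
\end{enumerate}
\end{theorem}

The equivalence of (c) and (d) concerns two properties that appear unrelated. Statement (c) allows an arbitrarily elaborate defense, while (d) involves no attacker at all. It was shown in \cite{BLKS21} that the diversity which makes exploration unnecessary for linear rewards also brings robustness. Theorem~\ref{thm:iff} shows that this implication holds for all kernels \eqref{eq:kernel}, and so does its converse.

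\section{Conclusion}

Smooth contexts protect a kernel bandit against attacks of unknown budget exactly when the logarithmic integral of the spectral density diverges. For regular kernels, the strength of this protection is governed by the effective degree \eqref{eq:degree}.

Several quantitative questions remain. Our numerical constants are very large, and the upper and lower bounds use different levels $\alpha$. For analytic kernels this changes the exponent only by a constant factor, but for quasi-analytic kernels that are not analytic, the gap can be wider. Our lower bounds do not grow with $k$. Finally, while the greedy estimate is the solution of a convex program, we have not addressed the computational cost of Algorithm~\ref{alg:guarded}.

\begin{thebibliography}{99}\small
\bibitem{APS11} Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari, ``Improved algorithms for linear stochastic bandits,'' {\em NeurIPS}, 2011.
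\bibitem{Bang} T.~Bang, ``The theory of metric spaces applied to infinitely differentiable functions,'' {\em Math.\ Scand.}, vol.~1, pp.~137--152, 1953.
\bibitem{BBK21} H.~Bastani, M.~Bayati, and K.~Khosravi, ``Mostly exploration-free algorithms for contextual bandits,'' {\em Management Science}, vol.~67, 2021.
\bibitem{Beurling} A.~Beurling, {\em Collected Works, Vol.~I}. Birkh\"auser, 1989.
\bibitem{BKS20} I.~Bogunovic, A.~Krause, and J.~Scarlett, ``Corruption-tolerant Gaussian process bandit optimization,'' {\em AISTATS}, 2020.
\bibitem{BLKS22} I.~Bogunovic, Z.~Li, A.~Krause, and J.~Scarlett, ``A robust phased elimination algorithm for corruption-tolerant Gaussian process bandits,'' arXiv:2202.01850, 2022.
\bibitem{BLKS21} I.~Bogunovic, A.~Losalka, A.~Krause, and J.~Scarlett, ``Stochastic linear bandits robust to adversarial attacks,'' {\em AISTATS}, 2021; arXiv:2007.03285.
\bibitem{BNS} A.~Borichev, F.~Nazarov, and M.~Sodin, ``Lower bounds for quasianalytic functions, II. The Bernstein quasianalytic functions,'' arXiv:math/0301217.
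\bibitem{BG73} Yu.~Brudnyi and M.~Ganzburg, ``An extremal problem for polynomials of $n$ variables,'' {\em Izv.\ Akad.\ Nauk SSSR Ser.\ Mat.}, vol.~37, pp.~344--355, 1973.
\bibitem{CS21} X.~Cai and J.~Scarlett, ``On lower bounds for standard and robust Gaussian process bandit optimization,'' {\em ICML}, 2021.
\bibitem{DHS22} Q.~Ding, C.-J.~Hsieh, and J.~Sharpnack, ``Robust stochastic linear contextual bandits under adversarial attacks,'' {\em AISTATS}, 2022.
\bibitem{HZZG22} J.~He, D.~Zhou, T.~Zhang, and Q.~Gu, ``Nearly optimal algorithms for linear contextual bandits with adversarial corruptions,'' {\em NeurIPS}, 2022.
\bibitem{Ingham} A.~E.~Ingham, ``A note on Fourier transforms,'' {\em J.\ London Math.\ Soc.}, vol.~9, 1934.
\bibitem{KMRWW18} S.~Kannan, J.~Morgenstern, A.~Roth, B.~Waggoner, and Z.~S.~Wu, ``A smoothed analysis of the greedy algorithm for the linear contextual bandit problem,'' {\em NeurIPS}, 2018.
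\bibitem{KLY26} S.~Kim, J.~Lee, and S.-Y.~Yun, ``A jointly efficient and near-optimal algorithm for heteroskedastic generalized linear bandits with adversarial corruptions,'' arXiv:2602.10971, 2026.
\bibitem{Koosis} P.~Koosis, {\em The Logarithmic Integral I}. Cambridge University Press, 1988.
\bibitem{LTWW24} H.~Liu, A.~Tajdini, A.~Wagenmaker, and C.-Y.~Wei, ``Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification,'' {\em NeurIPS}, 2024.
\bibitem{LMP18} T.~Lykouris, V.~Mirrokni, and R.~Paes Leme, ``Stochastic bandits robust to adversarial corruptions,'' {\em STOC}, 2018.
\bibitem{Men15} S.~Mendelson, ``Learning without concentration,'' {\em J.\ ACM}, vol.~62, 2015.
\bibitem{NSV} F.~Nazarov, M.~Sodin, and A.~Volberg, ``Lower bounds for quasianalytic functions, I. How to control smooth functions?'' arXiv:math/0208233.
\bibitem{RV13} D.~Russo and B.~Van Roy, ``Eluder dimension and the sample complexity of optimistic exploration,'' {\em NeurIPS}, 2013.
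\bibitem{SWB20} V.~Sivakumar, Z.~S.~Wu, and A.~Banerjee, ``Structured linear contextual bandits: A sharp and geometric smoothed analysis,'' {\em ICML}, 2020.
\bibitem{SXZ25} A.~Slivkins, Y.~Xu, and S.~Zuo, ``Greedy algorithm for structured bandits: A sharp characterization of asymptotic success / failure,'' arXiv:2503.04010, 2025.
\bibitem{VB10} E.~Vazquez and J.~Bect, ``Convergence properties of the expected improvement algorithm with fixed mean and covariance functions,'' {\em J.\ Statist.\ Plann.\ Inference}, vol.~140, 2010.
\bibitem{WXW22} H.~Wang, H.~Xu, and H.~Wang, ``When are linear stochastic bandits attackable?'' {\em ICML}, 2022.
\bibitem{WDZ22} C.-Y.~Wei, C.~Dann, and J.~Zimmert, ``A model selection approach for corruption robust reinforcement learning,'' {\em ALT}, 2022.
\bibitem{YXGZ23} C.~Ye, W.~Xiong, Q.~Gu, and T.~Zhang, ``Corruption-robust algorithms with uncertainty weighting for nonlinear contextual bandits and Markov decision processes,'' {\em ICML}, 2023.
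\bibitem{ZW26} Q.~Zhang and W.~Wang, ``Attack-resistant uniform fairness for linear and smooth contextual bandits,'' arXiv:2602.04125, 2026.
\end{thebibliography}

\appendix

\section{Proofs for Section \ref{sec:upper} (Upper Bounds)}\label{app:upper}

\subsection{Regret Analysis under a Visibility Condition}

Fix $k$ and $\sigma$. For $\rho,\lambda\in(0,1]$, we say that $\F$ is {\em $(\rho,\lambda)$-visible} if
\begin{equation}\label{eq:visible}
P\big(\{x\in\X:|g(x)|\le\lambda\|g\|_\X\}\big)\le\frac1{2k}
\end{equation}
for every $\sigma$-smooth distribution $P$ and every $g\in\F-\F$ with $\|g\|_\X\ge\rho$. The next lemma combines a standard least-squares argument (e.g., \cite{RV13}) with the small-ball method \cite{Men15}.

\begin{lemma}\label{lem:regret}
If $\F$ is $(\rho,\lambda)$-visible, then every $(\beta,\bar C)$-greedy algorithm satisfies \eqref{eq:upper} with $\Lambda=1/\lambda$, with probability at least $1-\delta$.
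\end{lemma}

\begin{proof}
Write $\Gamma=\Gamma_T$, and let $\eta=j/T$ for the minimizing $j$ in its definition. Let $\mathcal G$ consist of the functions $u-f$, with $u$ ranging over a smallest $\eta$-net of $\F$. Each of the following events fails with probability at most $\delta/4$:
\begin{enumerate}[label=(E\arabic*),leftmargin=7ex,itemsep=0ex,topsep=0.5ex]
\item We have $\sum_{s\le T}|\epsilon_s|\le2T+\log(4/\delta)$, and hence $\eta\sum_{s\le T}|\epsilon_s|\le2\Gamma$.
\item For all $g_0\in\mathcal G$ and $t\le T$, we have $\sum_{s\le t}g_0(A_s)\epsilon_s\le\frac18\sum_{s\le t}g_0(A_s)^2+4\Gamma$.
\item For all $g_0\in\mathcal G$ with $\|g_0\|_\X\ge\rho$ and all $t\in[8\Gamma,T]$, at least $t/4$ of the rounds $s\le t$ satisfy $\min_i|g_0(a_{i,s})|>\lambda\|g_0\|_\X$.
\end{enumerate}
For (E1), we use Markov's inequality and the conditional bound $\EE e^{|\epsilon_s|}\le2e^{1/2}\le e^2$. For (E2), we apply Ville's inequality to the supermartingale $\exp\big(\sum_{s\le t}[\frac14g_0(A_s)\epsilon_s-\frac1{32}g_0(A_s)^2]\big)$ and take a union bound over $\mathcal G$. For (E3), \eqref{eq:visible} and a union bound over the arms show that each round succeeds with conditional probability at least $\frac12$. By the Azuma--Hoeffding inequality, a given pair $(g_0,t)$ then fails with probability at most $e^{-t/8}\le e^{-\Gamma}\le\delta/(4T|\mathcal G|)$. We assume from now on that all three events hold.

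\textbf{Fit on the observed points.} We can write $Y_s=f(A_s)+\epsilon_s+\bar c_s$ with $\sum_s|\bar c_s|\le C$. Take any $u\in\F$, let $g=u-f$, and choose $g_0\in\mathcal G$ with $\|g-g_0\|_\X\le\eta$. All sums below run over $s\le t$. By (E1), (E2) and $g_0^2\le2g^2+2\eta^2$,
\[
2\sum g(A_s)\epsilon_s\le\tfrac14\sum g_0(A_s)^2+12\Gamma\le\tfrac12\sum g(A_s)^2+13\Gamma .
\]
Expanding the squares in $\Ls_{t+1}$ therefore gives
\begin{equation}\label{eq:basic}
\Ls_{t+1}(u)-\Ls_{t+1}(f)\ge\tfrac12\sum g(A_s)^2-13\Gamma-2C\|g\|_\X .
\end{equation}
Now suppose that $u\in\Ss_{t+1}$, and write $x=\|g\|_\X$. Taking $u'=f$ in \eqref{eq:safe}, we obtain
\begin{equation}\label{eq:fit}
\sum g(A_s)^2\le26\Gamma+2\beta+4C'x .
\end{equation}

\textbf{Fit on the whole domain.} We claim that for all $1\le t<T$,
\begin{equation}\label{eq:supbound}
x\le2\rho+O\Big(\frac1\lambda\sqrt{\frac{\Gamma+\beta}{t}}+\min\Big\{1,\frac{C'}{\lambda^2t}\Big\}\Big).
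\end{equation}
Since $x\le2$, we may assume $t\ge8\Gamma$. Then $\eta\le\Gamma/T\le\sqrt{\Gamma/t}$, so we may also assume $x\ge\max\{2\rho,16\eta/\lambda\}$. In this case $\|g_0\|_\X\ge x/2\ge\rho$, and (E3) yields
\[
\sum|g(a_{I_s,s})|\ge\frac{\lambda xt}{8}-\eta t\ge\frac{\lambda xt}{16}.
\]
We also have $|g(a_{I_s,s})-g(A_s)|\le2c_s'$. Combining these with the Cauchy--Schwarz inequality and \eqref{eq:fit} gives
\[
\frac{\lambda xt}{16}\le2C+\sqrt{t(26\Gamma+2\beta)}+2\sqrt{tC'x}.
\]
One of the three terms on the right is at least $\lambda xt/48$. Solving for $x$ in each case, and using $x\le2$, proves \eqref{eq:supbound}.

\textbf{Summation.} By \eqref{eq:greedy}, the regret in round $t+1$ is at most $2c'_{t+1}+2\|f_{t+1}-f\|_\X$, and the regret in the first round is at most $2$. We sum \eqref{eq:supbound} using $\sum_{t\le T}t^{-1/2}\le2\sqrt T$ and $\sum_{t\le T}\min\{1,z/t\}\le z(1+\log^+(T/z))$, with $z=C'/\lambda^2\ge C'$. This gives \eqref{eq:upper}.
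\end{proof}

We will verify visibility using the following consequences of smoothness.

\begin{lemma}\label{lem:smooth}
Let $P$ be $\sigma$-smooth, and let $E$ be a Borel set.
\begin{enumerate}[label=(\roman*),leftmargin=6ex,itemsep=0ex,topsep=0.5ex]
\item If every ray from some point $x_0$ meets $E$ in a set of length at most $\ell$, then $P(E)\le\ell/\sigma$.
\item We have $P(E)\le\vol(E)^{1/d}/\sigma$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $q$ vanishes at infinity, for almost every unit vector $v$ and all $s>0$ we have
\[
s^{d-1}q(x_0+sv)\le\int_0^\infty y^{d-1}\|\nabla q(x_0+yv)\|\,dy .
\]
Integrating over $\{s:x_0+sv\in E\}$ and then over $v$ proves (i). Part (ii) follows from H\"older's inequality and the Gagliardo--Nirenberg--Sobolev inequality $\|q\|_{d/(d-1)}\le\int\|\nabla q\|$.
\end{proof}

\subsection{Propagation of Smallness in One Dimension}

In this subsection, $p\in\{2,\infty\}$, and $|E|$ denotes Lebesgue measure. The first lemma is an $L^p$ form of the interpolation inequality \cite[Eq.~(4.1)]{NSV}.

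\begin{lemma}\label{lem:interp}
Let $I$ be a closed interval of length $w\in(0,1]$, and let $E\subseteq I$ have $|E|\ge mw$, where $m\in(0,1]$. If $u\in C^n(I)$ satisfies $|u^{(n)}|\le b^n$, then
\[
\|u\|_{L^p(I)}\le\Big(\frac{4e}{m}\Big)^n\|u\|_{L^p(E)}+\Big(\frac{ewb}{n}\Big)^n .
\]
\end{lemma}

\begin{proof}
Let $y=(\frac{2}{mw})^{1/p}\|u\|_{L^p(E)}$. By Markov's inequality, the closed set $\{s\in I:|u(s)|\le y\}$ has measure at least $mw/2$. Selecting points from left to right, we find $n$ points in it whose consecutive gaps are at least $mw/(2n)$. On $I$, the absolute values of the associated Lagrange basis polynomials sum to at most
\[
\sum_{j=1}^n\frac{(2n/m)^{n-1}}{(j-1)!\,(n-j)!}=\frac{(4n/m)^{n-1}}{(n-1)!}\le\Big(\frac{4e}m\Big)^{n-1}.
\]
The interpolation error is at most $(wb)^n/n!\le(ewb/n)^n$. Hence, $\max_I|u|\le(4e/m)^{n-1}y+(ewb/n)^n$. The claim follows upon multiplying by $w^{1/p}\le1$ and using $(2/m)^{1/p}\le4e/m$.
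\end{proof}

The next lemma applies this estimate repeatedly, trading smallness for length, in the spirit of \cite{Bang,BNS}.

\begin{lemma}\label{lem:spread}
Let $h$ be continuous on $[0,1]$, let $E\subseteq[0,1]$ have $|E|\ge m>0$, and set $\zeta=10^{-4}m$. Let $1\le L\le M$ be integers, and let $0<b_L\le\dots\le b_M<\infty$ satisfy $\sum_{n=L}^M1/b_n\ge6\cdot10^4$. Suppose that for each $n\in\{L,\dots,M\}$ there is $u_n\in C^n([0,1])$ with
\[
|u_n^{(n)}|\le b_n^n\qquad\text{and}\qquad\|h-u_n\|_{L^p([0,1])}\le\zeta^n .
\]
If $\|h\|_{L^p(E)}\le\zeta^M$, then $\|h\|_{L^p([0,1])}\le100^{-L}$.
\end{lemma}

\begin{proof}
Let $\vartheta=1/100$, so that $\zeta=\vartheta^2m$. We use the levels $n\in\{L,2L,4L,\dots\}$ with $n\le M$, and set $w_n=\min\{1,\vartheta^2n/(eb_n)\}$. Suppose that an interval $I\subseteq[0,1]$ has length at most $w_n$, and that $E'\subseteq I$ has $|E'|\ge m'|I|$. Applying Lemma~\ref{lem:interp} to $u_n$ gives
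\begin{equation}\label{eq:step}
\|h\|_{L^p(I)}\le(4e/m')^n\big(\|h\|_{L^p(E')}+\zeta^n\big)+2\vartheta^{2n}.
\end{equation}
We will also use the numerical bound $2((8e)^n+1)\vartheta^{2n}\le0.46\,\vartheta^n$.

Starting from the highest level, we construct intervals $J_n\subseteq[0,1]$ such that
\begin{equation}\label{eq:induct}
\|h\|_{L^p(J_n)}\le\vartheta^n,\qquad|J_n|\ge w_n,\qquad|J_n|\ge\min\{1,|J_{2n}|+w_n/2\},
\end{equation}
where $J_{2n}=\emptyset$ at the highest level. There are two cases:
\begin{itemize}[leftmargin=5ex,itemsep=0ex,topsep=0.5ex]
\item Suppose that $|J_{2n}|<w_n/2$. Cover $[0,1]$ by at most $2/w_n$ subintervals of length $w_n$, and let $J_n$ be one in which $E$ has relative measure at least $m/2$. Then \eqref{eq:step} with $E'=E\cap J_n$ gives $\|h\|_{L^p(J_n)}\le2((8e)^n+1)\vartheta^{2n}\le\vartheta^n$.
\item Suppose that $|J_{2n}|\ge w_n/2$. Obtain $J_n$ by extending $J_{2n}$ by $w_n/2$ on each side and intersecting with $[0,1]$. Each added piece, together with an adjacent part $E'$ of $J_{2n}$ of length $w_n/2$, forms an interval to which \eqref{eq:step} applies with $m'=\frac12$. Thus, $\|h\|_{L^p(J_n)}\le\vartheta^{2n}+2\cdot0.46\,\vartheta^n\le\vartheta^n$.
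\end{itemize}
In both cases, the length bounds in \eqref{eq:induct} are immediate. If some level has $w_n=1$, then $J_L=[0,1]$. Otherwise, the monotonicity of $b_n$ gives
\[
\sum_{\text{levels }n}\frac{w_n}2=\frac{\vartheta^2}{2e}\sum_{\text{levels }n}\frac n{b_n}\ge\frac{\vartheta^2}{2e}\sum_{n=L}^M\frac1{b_n}\ge1,
\]
and again $J_L=[0,1]$. The first part of \eqref{eq:induct} at level $L$ is the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}\label{app:thm1}

Set $m=\sigma/(4k)$, $\zeta=10^{-4}m$ and $\lambda=\zeta^{2N}=1/\Lambda$. By Lemma~\ref{lem:regret}, it suffices to show that $\F$ is $(\rho,\lambda)$-visible. As in \cite{BG73}, we reduce to one dimension along rays from a maximum point.

Let $g\in\F-\F$ have $\|g\|_\X=|g(x_0)|\ge\rho$ with $x_0\in\X$. For a unit vector $v$, define $h(s)=\frac12g(x_0+2sv)$ on $[0,1]$. With $L$ as in \eqref{eq:degree}, and using \eqref{eq:deriv}, we have
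\[
e^{-L}\le|h(0)|\le1,\qquad|h^{(n)}|\le(2\Omega_n)^n\quad(n\le L+N).
\]
Here $\Omega_{L+N}<\infty$ by the minimality of $N$. We claim that $E=\{s\in[0,1]:|h(s)|\le\lambda|h(0)|\}$ has $|E|<m$. Suppose that it does not.

\textbf{Case $N\le L$.} Let $y=(L+1)/N>1$. Since $N\psi_{L+1}\ge10^6$, we have $\log(1+\frac{L+1}{\Omega_{L+1}})\ge10^6y$, and so
\[
\frac{2e\,\Omega_N}{N}\le\frac{2ey\,\Omega_{L+1}}{L+1}\le\frac{2ey}{e^{10^6y}-1}\le e^{-y}.
\]
Lemma~\ref{lem:interp} with $p=\infty$, $I=[0,1]$ and $n=N$ now gives
\[
|h(0)|\le(4e/m)^N\lambda|h(0)|+e^{-L-1}\le(0.01+e^{-1})|h(0)|,
\]
which is a contradiction.

\textbf{Case $N>L$.} Let $M=L+N<2N$ and $b_n=2\Omega_n$. Since $\psi_n\le1/\Omega_n$, we have $\sum_{n=L}^M1/b_n\ge5\cdot10^5$. In addition, $\|h\|_{L^\infty(E)}\le\lambda\le\zeta^M$. Lemma~\ref{lem:spread} with $u_n=h$ gives $|h(0)|\le100^{-L}$, which is again a contradiction.

Since $\X$ has diameter $2$, the claim shows that each ray from $x_0$ meets $\{x\in\X:|g(x)|\le\lambda\|g\|_\X\}$ in a set of length at most $2m$. By Lemma~\ref{lem:smooth}(i), this set has probability at most $2m/\sigma=1/(2k)$. \qed

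\medskip
For the linear class in Remark~\ref{rem:other}, take $\lambda=\sigma/(16k)$. A ray from $x_0$ can meet the above sublevel set only if the slope of $g$ along it has magnitude at least $\|g\|_\X/4$. The intersection then has length at most $8\lambda$. This gives \eqref{eq:visible} for every non-zero $g$.

\subsection{Proof of Theorem \ref{thm:guarded}}

\begin{lemma}\label{lem:features}
If $\kappa$ is regular, then there is an orthonormal family $\varphi_1,\dots,\varphi_D$ in $\Hk$ with $D=\tilde O(1)$ such that $\|u-\langle\theta_u,\varphi\rangle\|_\X\le1/T$ for all $u\in\F$. Moreover, $\|\varphi(x)\|\le1$, $\|\theta_u\|\le1$, and $\Gamma_T=\tilde O(1)$.
\end{lemma}

\begin{proof}
Let $n=\lceil\log T\rceil$ and $w=n/(e^2\Omega_n)$, and take a $w$-net of $\X$ with at most $(1+2/w)^d$ points. Let $V\subset\Hk$ be spanned by the Riesz representers of all partial derivatives of order less than $n$ at these points. Let $\varphi$ be an orthonormal basis of $V$. Regularity implies that $\Omega_n$ grows at most polynomially, so $D\le n^d(1+2/w)^d=\tilde O(1)$.

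The residual $u-\langle\theta_u,\varphi\rangle$ has norm at most one and is orthogonal to $V$, so all of these derivatives vanish for it. By Taylor's theorem and \eqref{eq:deriv}, it is bounded on $\X$ by $(ew\Omega_n/n)^n=e^{-n}\le1/T$. The bounds on $\varphi(x)$ and $\theta_u$ follow from Bessel's inequality. Finally, a $\frac1T$-net of the unit ball of $\RR^D$ shows that $\mathcal N(2/T)\le(3T)^D$.
\end{proof}

Algorithm~\ref{alg:guarded} always selects $f_t\in\Ss_t$, which proves the second part of the theorem. For the first part, let $C\le\bar C$. We follow the argument of \cite{HZZG22}.

We use two facts from \cite[Thm.~1 and Lemma~11]{APS11}. Let $X_t\in\RR^D$ be predictable with $\|X_t\|\le1$, let $\epsilon'_t$ be conditionally $1$-sub-Gaussian, and let $\Sigma_t=I+\sum_{s<t}X_sX_s^\top$. Then, with probability at least $1-\delta/4$,
\begin{equation}\label{eq:aps}
\max_{t\le T}\Big\|\sum_{s<t}X_s\epsilon'_s\Big\|_{\Sigma_t^{-1}}^2\le2\log\tfrac4\delta+D\log(1+T),\qquad\sum_{t\le T}\|X_t\|^2_{\Sigma_t^{-1}}\le2D\log(1+T).
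\end{equation}
We take $X_t=\sqrt{w_t}\,\varphi(A_t)$ and $\epsilon'_t=\sqrt{w_t}\,\epsilon_t$, and assume that \eqref{eq:aps}, (E1) and (E2) all hold.

Inequality \eqref{eq:basic} uses only (E1) and (E2), and it shows that $f\in\Ss_t$. Next, write $Y_s=\langle\theta_f,\varphi(A_s)\rangle+\epsilon_s+c''_s$, where $\sum_s|c_s''|\le C+1\le2\bar C$. With $x_s=\|\varphi(A_s)\|_{\Sigma_s^{-1}}$, we have $w_sx_s\le1/\bar C$, and so
\[
\|\hat\theta_t-\theta_f\|_{\Sigma_t}\le\|\theta_f\|+\Big\|\sum_{s<t}X_s\epsilon_s'\Big\|_{\Sigma_t^{-1}}+\sum_{s<t}|c_s''|\,w_sx_s\le b .
\]
Thus, $f\in\Ss_t\cap\Ws_t$ in every round. By optimism, the regret in round $t$ is at most
\[
2c_t'+f_t(A_t)-f(A_t)\le2c'_t+\tfrac2T+2bx_t .
\]
Let $z_t=w_tx_t^2=\|X_t\|_{\Sigma_t^{-1}}^2$. If $w_t=1$ then $x_t=\sqrt{z_t}$, and otherwise $x_t=\bar Cz_t$. By \eqref{eq:aps} and the Cauchy--Schwarz inequality,
\[
R_T\le2C+2+2b\Big(\sqrt{2DT\log(1+T)}+2\bar CD\log(1+T)\Big).
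\]
This is $\tilde O(\bar C)$, since $\bar C\ge\sqrt T$. \qed

\section{Proofs of Lower Bounds}\label{app:lower}

In this appendix, $K$ denotes a constant depending only on $\kappa$ and $d$, whose value may change from line to line. We write $W(y)=\log^+(1/S(y))$, which is non-decreasing. We also set $r=2d\sigma\le\frac1{100}$.

\subsection{Reduction to a One-Dimensional Construction}

Let $B_*=\min\{1,\Omega_1/4\}$, and define the envelope
\[
U(x)=\prod_{j=1}^d\frac{\sin(B_*x_j/\sqrt d)}{B_*x_j/\sqrt d}.
\]
It is square-integrable, its spectrum lies in the ball of radius $B_*$, and $\frac12\le U\le1$ on $\X$. For $h:\RR\to\RR$, we write $hU$ for the function $h(x_1)U(x)$, and set $\|h\|_*=\|hU\|_\kappa$. We say that $h$ has {\em bandwidth $B$} if it is the Fourier transform of a finite complex measure on $[-B,B]$. In that case, the spectrum of $hU$ lies in the ball of radius $B+B_*$. Plancherel's theorem and the monotonicity of $S$ then give
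\begin{equation}\label{eq:band}
\|h\|_*\le K\,\|h\|_\infty\,S(B+B_*)^{-1/2},
\end{equation}
where $\|h\|_\infty$ is the supremum over $\RR$.

We call $h$ a {\em $(Q,\eta)$-separator} if
\[
\|h\|_*\le Q,\qquad|h|\le\eta\ \text{ on }[-r,r],\qquad\tfrac12\le h\le\tfrac32\ \text{ on }[0.49,0.51].
\]
The following lemma adapts the two-instance argument of \cite[Thm.~4]{BLKS21}.

\begin{lemma}\label{lem:attack}
Suppose that a $(Q,\eta)$-separator exists with $\eta\le\frac18$, and let $0<\rho\le\frac1{8Q}$. For any algorithm with uncorrupted regret $\Rb$, there is an instance with budget $24\Rb+16\eta\rho T$ on which $R_T\ge\rho T-\Rb$ with probability at least $1-\delta$.
\end{lemma}

\begin{proof}
Center arm $2$ at $e_1/2$ and all other arms at the origin. Add independent perturbations that are uniform on the ball of radius $r$, so that the contexts are $\sigma$-smooth. Let $f_\pm=\pm8\rho\,hU\in\F$. The function $hU$ lies in $[\frac14,\frac32]$ at arm $2$, and in $[-\eta,\eta]$ at every other arm. Hence, each pull of arm $2$ has regret at least $\rho$ under $f_-$, and each other pull has regret at least $\rho$ under $f_+$.

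Consider the uncorrupted run under $f_-$. With probability at least $1-\delta$, it pulls arm $2$ at most $\Rb/\rho$ times. Now let the true function be $f_+$, and let the adversary use $c_t=f_-(A_t)-f_+(A_t)$ for as long as its budget allows. This costs at most $24\rho$ for a pull of arm $2$, and at most $16\eta\rho$ for any other pull.

Couple the two runs by using the same contexts, noise and internal randomness. On the above event, induction on $t$ shows that the budget always suffices and that the runs coincide. The attacked run then has regret at least $\rho(T-\Rb/\rho)$.
\end{proof}

\subsection{Two Building Blocks}

\textbf{A bump with prescribed spectral decay.} This is the classical convolution construction \cite{Ingham}. Fix a smooth function $\chi^0:\RR\to[0,1]$ that equals one on $[0.48,0.52]$ and vanishes outside $[0.46,0.54]$. Let $K_0=\int|\hat\chi^0|<\infty$. Consider a finite or infinite sequence $0<B_0\le B_1\le\cdots$, and positive integers $n_0,n_1,\dots$ with
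\begin{equation}\label{eq:ingham}
\sum_i n_i/B_i\le\tfrac1{300}.
\end{equation}
Let $Z$ be a sum of independent random variables, of which $n_i$ are uniform on $[-e/B_i,e/B_i]$ for each $i$. Set $\chi(x)=\EE\chi^0(x+Z)$. Since $|Z|\le0.01$, the function $\chi:\RR\to[0,1]$ equals one on $[0.49,0.51]$ and vanishes outside $[0.45,0.55]$.

For $|\omega|\ge B_i$, each of the $n_i$ uniform variables has a characteristic function of modulus at most $1/e$. Hence, $|\hat\chi(\omega)|\le e^{-n_i}|\hat\chi^0(\omega)|$ there. Let $\chi_i$ be the part of $\chi$ with frequencies in $[-B_i,B_i]$. Then
\begin{equation}\label{eq:chi}
\|\chi_i\|_\infty\le K_0,\qquad\|\chi-\chi_i\|_\infty\le K_0e^{-n_i},\qquad\|\chi_{i+1}-\chi_i\|_\infty\le K_0e^{-n_i}.
\end{equation}

\textbf{An amplifying polynomial.} Let $P_n(y)=\sum_{j=n}^{2n}\binom{2n}jy^j(1-y)^{2n-j}$. For $y\in[0,1]$, this is a binomial tail probability, and so
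\begin{equation}\label{eq:amp}
0\le P_n(y)\le(4y)^n,\qquad0\le1-P_n(y)\le(4(1-y))^n,\qquad P_n(y)\ge\tfrac12\ \text{ if }y\ge\tfrac12 .
\end{equation}
For $0\le y\le Y$ with $Y\ge1$, we also have $|P_n(y)|\le(|y|+|1-y|)^{2n}\le(2Y)^{2n}$.

\subsection{Proof of Theorem \ref{thm:cliff} (Finite Logarithmic Integral)}\label{app:cliff}

Since $W$ is non-decreasing and $\I(\kappa)<\infty$, the function $W$ is finite and $\sum_j2^{-j}W(2^j)<\infty$. For $i\ge0$, set $B_i=2^{i_0+i}$ and $n_i=\lceil W(4B_i)\rceil+i+1$. Then \eqref{eq:ingham} holds once $i_0$ is large enough. By \eqref{eq:band} and \eqref{eq:chi}, we have $\|\chi_0\|_*<\infty$ and
\[
\|\chi_{i+1}-\chi_i\|_*\le Ke^{-n_i}e^{W(4B_i)/2}\le Ke^{-i}.
\]
Hence, $\chi_iU$ converges in $\Hk$, and its limit is $\chi U$. Thus, $\chi$ is a $(Q,0)$-separator for some $Q\ge1$ depending only on $\kappa$ and $d$. Lemma~\ref{lem:attack} gives the theorem with $\rho_0=1/(8Q)$. \qed

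\subsection{Proof of Theorem \ref{thm:lower} (Regular Kernels)}

We first convert the moment condition into a lower bound on the spectral density.

\begin{lemma}\label{lem:spectral}
Let $\kappa$ be regular. There is $c_0\in(0,1]$ such that, for all large $n$, every $h$ with bandwidth $c_0\Omega_n$ satisfies $\|h\|_*\le e^{n/4}\|h\|_\infty$. In addition, if $\I(\kappa)=\infty$, then $\sum_j\psi_j=\infty$.
\end{lemma}

\begin{proof}
Let $\omega$ have density $S(\|\cdot\|)$. The Paley--Zygmund inequality applied to $|\omega_1|^{2j}$, and Markov's inequality applied to $|\omega_1|^{4j}$, give
\[
\PP\big[\|\omega\|\ge\Omega_j/2\big]\ge\tfrac12K_1^{-4j},\qquad\PP\big[\|\omega\|>2\sqrt d\,K_1\Omega_{2j}\big]\le d\,(2K_1)^{-4j}.
\]
For large $j$, the shell between these two radii therefore has mass at least $\frac14K_1^{-4j}$. Its volume is at most polynomial in $j$. Since $S$ is non-increasing, there is $j_0$ such that
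\begin{equation}\label{eq:Slower}
S(\Omega_j/2)\ge e^{-Kj}\qquad\text{for all }j\ge j_0 .
\end{equation}
By \eqref{eq:band}, bandwidth $\Omega_j/4$ implies $\|h\|_*\le e^{K_2j}\|h\|_\infty$ for a constant $K_2\ge1$. Take $j=\lfloor n/(4K_2)\rfloor$. Regularity gives $\Omega_j/4\ge c_0\Omega_n$ for some $c_0 \in (0,1]$, which proves the first claim.

For the second claim, suppose that $\sum_j\psi_j<\infty$. Cauchy's condensation test gives $\sum_i\log(1+2^i/\Omega_{2^i})<\infty$. Hence $\sum_i2^i/\Omega_{2^i}<\infty$, and so $\sum_j1/\Omega_j<\infty$. By \eqref{eq:Slower}, we have $W(y)\le K(j_0+\#\{j:\Omega_j<2y\})$. It follows that $\I(\kappa)\le K(j_0+\sum_j2/\Omega_j)<\infty$.
\end{proof}

The second claim shows that $N_\alpha(\rho)$ is finite under the assumptions of the theorem. We now construct separators whose order of vanishing at the origin is proportional to the effective degree.

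\begin{lemma}\label{lem:separator}
Let $\kappa$ be regular, let $\alpha_0=c_0/(3600K_1)$, and let $L$ be large enough in terms of $\kappa$ and $d$. If $N\ge40$ and $\sum_{j=L+1}^{L+N}\psi_j<\alpha_0$, then an $(e^{L/2},r^{\lfloor N/40\rfloor})$-separator exists.
\end{lemma}

\begin{proof}
We will use the inequality $\log(1+ay)\le a\log(1+y)$, valid for $a\ge1$ and $y\ge0$.

\textbf{Case $N\le L$.} Here $N\psi_{2L}<\alpha_0$, and regularity gives
\begin{equation}\label{eq:case1}
\log(1+L/\Omega_L)\le K_1\log(1+2L/\Omega_{2L})\le2K_1\alpha_0L/N .
\end{equation}
Define
\[
n=\lfloor N/40\rfloor,\qquad\tau=\min\Big\{1,\frac{c_0\Omega_L}{4n}\Big\},\qquad z(x)=\frac{\sin^2(\tau x)}{\sin^2(0.51\tau)},\qquad h=P_n\circ z .
\]
By concavity of the sine, $\sin^2(0.51\tau)\ge\tau^2/5$, and $z\in[\frac12,1]$ on $[0.49,0.51]$. In particular, $z(x)\le\min\{5x^2,5/\tau^2\}$. By \eqref{eq:amp}, we have $h\in[\frac12,1]$ on $[0.49,0.51]$, and $|h|\le(20r^2)^n\le r^n$ on $[-r,r]$.

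It remains to bound the norm. Since $1/\tau\le1+4L/(c_0\Omega_L)$, \eqref{eq:case1} gives $\log(1/\tau)\le8K_1\alpha_0L/(c_0N)$. Hence,
\[
\log\|h\|_\infty\le2n\log10+4n\log\frac1\tau\le\frac L8+\frac{K_1\alpha_0}{c_0}L\le\frac L4 .
\]
The function $h$ has bandwidth $4n\tau\le c_0\Omega_L$, so Lemma~\ref{lem:spectral} gives $\|h\|_*\le e^{L/2}$.

\textbf{Case $N>L$.} Let $n_i=2^iL$ for $0\le i\le J$, where $J\ge1$ is the largest index with $n_J\le L+N$. Set $n=n_J$, so that $n>N/2$. For $i\ge1$, the terms $\psi_j$ with $n_{i-1}<j\le n_i$ sum to at least $\frac12\log(1+n_i/\Omega_{n_i})$. Therefore,
\[
\sum_{i=1}^J\frac{n_i}{\Omega_{n_i}}\le e^{2\alpha_0}-1\le3\alpha_0,\qquad\text{and by regularity}\qquad\sum_{i=0}^J\frac{n_i}{\Omega_{n_i}}\le6K_1\alpha_0 .
\]
It follows that \eqref{eq:ingham} holds with $B_i=c_0\Omega_{n_i}/2$. Using the resulting functions $\chi$ and $\chi_i$, define
\[
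h(x)=\chi_J(x)\,P_n(\sin^2\pi x).
\]
By Lemma~\ref{lem:spectral} and \eqref{eq:chi}, for large $L$ we have
\begin{equation}\label{eq:chiJ}
\|\chi_J\|_*\le K_0e^{L/4}+\sum_{i=1}^JK_0e^{n_i/4-n_{i-1}}\le2K_0e^{L/4}.
\end{equation}
On the support of $\chi$, we have $4\cos^2\pi x\le(\pi/10)^2<1/e$, and so $1-P_n(\sin^2\pi x)\le e^{-n}$ by \eqref{eq:amp}. Together with \eqref{eq:chi}, this gives
\begin{equation}\label{eq:close}
\|h-\chi_J\|_\infty\le(1+K_0)e^{-n}.
\end{equation}
By \eqref{eq:ingham}, $4\pi n\le B_J$, so $h-\chi_J$ has bandwidth $B_J+4\pi n\le c_0\Omega_n$. Lemma~\ref{lem:spectral} and \eqref{eq:close} give $\|h-\chi_J\|_*\le1+K_0$. Combining this with \eqref{eq:chiJ}, we obtain $\|h\|_*\le e^{L/2}$ for large $L$.

On $[0.49,0.51]$ we have $\chi=1$, so $|h-1|\le(1+2K_0)e^{-n}\le\frac12$. On $[-r,r]$ we have $\chi=0$, so $|\chi_J|\le1$ and $|h|\le(4\pi^2r^2)^n\le r^n\le r^{\lfloor N/40\rfloor}$.
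\end{proof}

To prove the theorem, let $L=\lceil\log(2/\rho)\rceil$ and $N=N_{\alpha_0}(\rho)-1$. We have
\begin{equation}\label{eq:Nlower}
N_{\alpha_0}(\rho)\ge\frac{\alpha_0}{\psi_L}=\frac{\alpha_0L}{\log(1+L/\Omega_L)},
\end{equation}
which tends to infinity as $\rho\to0$, because $\Omega_L\ge\Omega_1$. We can therefore choose $\rho_0$ so that, for all $\rho\le\rho_0$, Lemma~\ref{lem:separator} applies, $8\rho e^{L/2}\le1$, and $\lfloor N/40\rfloor-1\ge N_{\alpha_0}(\rho)/50$. Since $16r\le1$, the budget in Lemma~\ref{lem:attack} is then at most
\[
24\Rb+\rho T\,r^{N_{\alpha_0}(\rho)/50}.
\]
Finally, $r=2d\sigma\le\frac1{100}$ implies $\log\frac1r\ge\frac{\log100}{\log(200d)}\log\frac1\sigma$. This gives \eqref{eq:lower}. \qed

\section{Proofs for Section \ref{sec:summary} (Rates for Specific Kernels)}\label{app:rates}

\textbf{The effective degree of an analytic kernel.} Let $\kappa$ be regular with $\Omega_n=O(n)$. We claim that for each fixed $\alpha$, as $\rho\to0$,
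\begin{equation}\label{eq:Nanalytic}
N_\alpha(\rho)=\Theta(L/y),\qquad\text{where }y=\log(1+L/\Omega_L).
\end{equation}
The lower bound follows as in \eqref{eq:Nlower}. For the upper bound, regularity gives $\psi_j\ge\psi_{2L}\ge y/(2K_1L)$ for $j\le2L$. If $y\ge2K_1\alpha$, it follows that $N_\alpha(\rho)\le\lceil2K_1\alpha L/y\rceil$. Otherwise $y=O(1)$. Since $j\psi_j$ is bounded away from zero, we then have $N_\alpha(\rho)=O(L)=O(L/y)$.

In particular, $N_\alpha(\rho)$ is $O(L)$ for analytic kernels and $o(L)$ for entire kernels. It is $\Theta(L/\log L)$ for the SE kernel and $\Theta(L)$ for the RQ kernel.

\medskip
\textbf{Upper bounds in Corollary \ref{cor:rates}.} The assumptions give $4\cdot10^4k/\sigma\le\sigma^{-4}$. By Theorem~\ref{thm:guarded},
\[
R_T\le4\rho T+\sigma^{-16N}\,\tilde O(C),\qquad N=N_{10^6}(\rho).
\]
For (i) and (iii), take $\rho=C/T$ and use \eqref{eq:Nanalytic}. In (iii), the logarithmic factors are absorbed because $\log\log T=o(L/\log L)$.

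For (ii) and (iv), we have $\sigma^{-16N}\le\rho^{-K\log(1/\sigma)}$ for small $\rho$, where $K$ depends only on $\kappa$ and $d$. Take $\rho=(C/T)^{1/(2+K\log(1/\sigma))}$. The second term is then $\tilde O(\rho^2T)$, so $R_T=O(\rho T)$.

\medskip
\textbf{Lower bounds in Corollary \ref{cor:rates}.} For large $T$, we have $24\Rb\le C/2$. If $\I(\kappa)<\infty$, then Theorem~\ref{thm:cliff} gives linear regret. Otherwise, Theorem~\ref{thm:lower} gives regret at least $\rho T-\tilde O(\sqrt T)$ for every $\rho\le\rho_0$ with
\begin{equation}\label{eq:afford}
\rho\,\sigma^{cN_{\alpha_0}(\rho)}\le\frac{C}{2T}.
\end{equation}
Below, $c'>0$ is a sufficiently small constant depending only on $\kappa$ and $d$.

For (iii), let $\ell=\log(T/C)$ and $\rho=\frac CT\sigma^{-c'\ell/\log\ell}$. Then $L=(1+o(1))\ell$, and \eqref{eq:afford} follows from \eqref{eq:Nanalytic}. For (iv), \eqref{eq:Nanalytic} gives $\sigma^{cN_{\alpha_0}(\rho)}\le\rho^{c'\log(1/\sigma)}$, so we can take $\rho=(\frac C{2T})^{1/(1+c'\log(1/\sigma))}$.

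For (i) and (ii), suppose that $\Omega_L\ge aL$ for some $a>0$ and infinitely many $L$. For such $L$, set $\rho=2e^{-L}$. By \eqref{eq:Nlower}, $N_{\alpha_0}(\rho)\ge\alpha_0aL$, and so $\sigma^{cN_{\alpha_0}(\rho)}\le\rho^{c'a}$. Let $T$ be the largest integer with $\rho^{1+c'a}\le\frac12T^{\gamma-1}$. Then \eqref{eq:afford} holds, and along these horizons the regret is at least a constant times
\[
T^{\,1-\frac{1-\gamma}{1+c'a}}.
\]
If $\kappa$ is not entire, then some $a>0$ is admissible, and this exponent exceeds $\gamma$. If $\kappa$ is not analytic, then every $a$ is admissible, and the exponent can be made arbitrarily close to one. \qed

\section{Proofs for Section \ref{sec:iff} (Characterization)}\label{app:iff}

\subsection{Uniqueness}

The following lemma is a form of Beurling's theorem \cite{Beurling,Koosis}. We derive it from Lemma~\ref{lem:spread}.

\begin{lemma}\label{lem:unique}
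If $\I(\kappa)=\infty$, then the zero set of every non-zero $g\in\Hk$ has Lebesgue measure zero.
\end{lemma}

\begin{proof}
We may assume $\|g\|_\kappa\le1$. For a rational $m\in(0,1)$, let $\zeta=10^{-4}m$ and
\[
B_n=1+\inf\{y>0:S(y)\le(\zeta/2)^{2n}\}.
\]
These numbers are finite and non-decreasing. With $a=2\log(2/\zeta)$, the inequality $W(y)\ge na$ implies $y\ge B_n-1$. Hence $W(y)\le a(1+\#\{n\ge1:y\ge B_n-1\})$, which gives $\I(\kappa)\le a(1+\sum_n2/B_n)$. It follows that $\sum_n1/B_n=\infty$.

Let $g_n$ be the part of $g$ with frequencies $\|\omega\|\le B_n$. Since $\int|\hat g|\le1$, its $n$-th directional derivatives are bounded by $B_n^n$. By Plancherel's theorem and the monotonicity of $S$,
\[
\|g-g_n\|^2_{L^2(\RR^d)}\le(2\pi)^dS(B_n)\le(2\pi)^d(\zeta/2)^{2n}.
\]
Thus, $\sum_n\zeta^{-2n}|g-g_n|^2$ is integrable. By Fubini's theorem, almost every line parallel to a given coordinate axis has the following property: for every rational $m \in (0,1)$, the $L^2$ norm of $g-g_n$ on the line is at most $\zeta^n$ for all large $n$.

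Take such a line, and suppose that $g$ vanishes on a subset of it with positive length. Consider any segment of length $\ell\ge1$ containing a set of zeros with positive length, and rescale it to $[0,1]$. This does not increase $L^2$ norms. Apply Lemma~\ref{lem:spread} with $p=2$, with $E$ the set of zeros, a rational $m<|E|$, $u_n=g_n$ and $b_n=\ell B_n$. Its hypotheses hold for every large $L$ and a suitable $M$, because $\sum_n1/B_n=\infty$. Letting $L\to\infty$ shows that $g$ vanishes on the segment, and hence on the whole line.

Consequently, the indicator of the zero set of $g$ is almost everywhere constant on almost every axis-parallel line. Its distributional gradient is therefore zero, so it is almost everywhere constant on $\RR^d$. Since $g$ is continuous and non-zero, this constant is zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:iff}}

Statement (b) clearly implies both (c) and (d). We prove the remaining implications.

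\textbf{(a) implies (b).} Fix $k$, $\sigma$ and $\rho\in(0,1]$. We claim that $\F$ is $(\rho,\lambda)$-visible for some $\lambda>0$. If not, then Lemma~\ref{lem:smooth}(ii) provides $g_j\in\F-\F$ with $\|g_j\|_\X\ge\rho$ and
\[
\vol\{x\in\X:|g_j(x)|\le2/j\}\ge\Big(\frac\sigma{2k}\Big)^d .
\]
By compactness, a subsequence converges uniformly on $\X$ to some $g\in\F-\F$ with $\|g\|_\X\ge\rho$. For every $\eta>0$, the set $\{x\in\X:|g(x)|\le\eta\}$ then has volume at least $(\sigma/(2k))^d$. Letting $\eta\to0$ contradicts Lemma~\ref{lem:unique}.

Now apply Lemma~\ref{lem:regret} with $\delta=1/T$. Compactness gives $\Gamma_T=o(T)$, and $C=o(T)$ gives $C\log(e+T/C)=o(T)$. Since $R_T\le2T$ always holds, we obtain $\EE[R_T]\le4\rho T+o(T)$ uniformly over instances. As $\rho$ is arbitrary, (b) follows.

\textbf{(c) implies (a).} Suppose that $\I(\kappa)<\infty$, and that some algorithm is robust for $k=2$ and $\sigma=\frac1{200d}$. By Markov's inequality, it has uncorrupted regret $\Rb=o(T)$ with $\delta=\frac12$. Theorem~\ref{thm:cliff} then yields linear expected regret with budget $24\Rb=o(T)$, which is a contradiction.

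\textbf{(d) implies (a).} Suppose that $\I(\kappa)<\infty$, and let $\chi$ be the $(Q,0)$-separator from Appendix~\ref{app:cliff}. Since the spectral measure has a density, $\kappa(e_1/2)<1$. We can therefore choose $r\le\frac1{100}$ and $\Delta>0$ such that $\kappa(x)\ge\kappa(x')+\Delta$ for all $x\in\mathcal B_1$ and $x'\in\mathcal B_2$. Here $\mathcal B_1$ and $\mathcal B_2$ are the balls of radius $r$ around $0$ and $e_1/2$. Define
\[
f_0=\frac{\kappa(\cdot)}{32Q},\qquad f=f_0+\frac{\chi U}{2Q}\in\F .
\]
Then $f=f_0$ on $\mathcal B_1$, and every value of $f$ on $\mathcal B_2$ exceeds every value on $\mathcal B_1$ by at least $\frac1{16Q}$.

Take $k=2$, no noise, and no attack. In the first $\lfloor T/2\rfloor$ rounds, draw both contexts independently and uniformly from $\mathcal B_1$. Afterwards, draw the first context uniformly from $\mathcal B_1$ and the second uniformly from $\mathcal B_2$. These contexts are $\frac{r}{2d}$-smooth.

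As long as all pulled contexts lie in $\mathcal B_1$, the greedy estimate $f_t$ is the orthogonal projection of $f_0$ onto the span of the functions $\kappa(\cdot-A_s)$ with $s<t$. Therefore,
\[
\|f_t-f_0\|_\X\le\|f_t-f_0\|_\kappa\le\frac1{32Q}\min_{s<t}\sqrt{2-2\kappa(A_s)} .
\]
With probability tending to one, some round in the first half has both contexts so close to the origin that the right-hand side is below $\Delta/(64Q)$ from then on. On this event, induction on $t$ shows that in the second half, $f_t$ always ranks $\mathcal B_1$ strictly above $\mathcal B_2$. The greedy algorithm then never pulls a context from $\mathcal B_2$, and its regret is at least $T/(32Q)$. Hence, (d) fails. \qed

\end{document}
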